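# Sequential Monte Carlo with a Fixed Number of Stored Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Particle SMC (Jun & Bouchard-Côté, 2014) saves memory by storing only the $K$ particles that survive resampling, out of up to $N$ proposals. Its consistency theorem lets $K$, and hence the number of stored particles, go to infinity. We remove this requirement. For any $S\ge1$, the same estimator can be computed online while holding at most $S$ particles, the others being represented by small records (a seed and a pointer). It is consistent at fixed $S$ whenever the targets are well defined, with no bound on the weights. Generation $r$ takes $O(S\,r^{1/S}N)$ proposal calls in expectation, with a universal constant, provided $r^2\log N\le N$. The number of small records still grows with $N$.

The running time rests on a bound on the genealogy that needs no assumption on the model. We also show that, for fixed $S$, the factor $r^{1/S}$ is optimal in the worst case among all online algorithms that treat particles as black boxes. Under strong mixing and bounded relative weights, a restarted version has mean square error $O(1/K)$ and cost $O(SN(\log K)^{1/S})$ per generation, uniformly in time.

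## 1. Introduction

Sequential Monte Carlo (SMC) approximates a sequence of distributions by a population of particles, and its accuracy improves as the population grows. When each particle carries a large object, such as the dynamic programming tables of a Rao-Blackwellized model, memory limits the accuracy long before time does.

Jun & Bouchard-Côté (2014) addressed this with Implicit Particle SMC (IPSMC). It generates many proposals, discards them, and rebuilds the $K$ survivors from their random seeds. Their main result (their Proposition 2) is $L^2$ consistency as $K\to\infty$, for bounded weights and bounded test functions. The resampling step alone contributes a variance of order $1/K$, so the accuracy remains tied to memory. They close by asking for an asymptotic theory in which computation grows while the number of particles in memory stays finite.

Our contribution is such a theory, together with its optimal cost. We separate the population size $K$ from the number $S$ of particles held in memory. The estimator is unchanged, and it converges as $K\to\infty$ with $S$ fixed.

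With $S=1$ one can simply rebuild every particle from generation zero, which multiplies the work at generation $r$ by $r$. We show that a second stored particle reduces this factor to order $r^{1/2}$, a third to order $r^{1/3}$, and so on, in every model, as long as $r^2\log N\le N$. We then prove that no online black-box algorithm achieves a better exponent, whatever estimator it uses.

At a high level, we keep the family tree of the population as a table of seeds and traverse it with checkpoints at geometrically spaced depths. This is cheap if few ancestors remain far in the past. The difficulty is to prove that they are few when the weights are arbitrary, since a particle's ancestry and the later weights are dependent.

Several ingredients come from earlier work. Rebuilding particles by replaying seeds along a genealogy is the idea of Entangled Monte Carlo (Jun et al., 2012), where it saves communication. Chopin et al. (2015) replay seeds to avoid storing past generations, but keep the current population in memory. Multilevel checkpointing is classical for a single chain of computations (Griewank, 1992; Binder et al., 1997). The particle cascade (Paige et al., 2014) respects a fixed memory budget by merging particles when the budget is reached, which changes the estimator.

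The closest result on genealogies is that of Jacob et al. (2015). They bound the size of the tree when the weights are bounded above and below, and conjecture that these bounds on the weights are immaterial. Koskela et al. (2024) treat the dependence between ancestry and weights, and verify their conditions under strong mixing. Our Proposition 1 assumes neither bounded weights nor mixing. It has the order of the equal-weight case for lags up to $\sqrt{K/\log N}$.

## 2. Background

We first fix the model. Generation $0$ is a single known state $x_0$. A *call* at generation $r$ takes a particle $x$ of generation $r-1$ and a seed $u$. It returns $(x',w)=F_r(x,u)$, a new particle and a weight $w\in[0,\infty)$. As in the original analysis, distinct seeds are modelled as independent random variables. Put $Q_rf(x)=\mathbb E[wf(x')]$. The targets are

$$\pi_0=\delta_{x_0},\qquad \pi_r(f)=\frac{\pi_{r-1}(Q_rf)}{\pi_{r-1}(Q_r1)}.$$

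Our only standing assumption is that these denominators are positive and finite.

IPSMC has parameters $3\le K\le N$, where $N$ is the ceiling on the number of proposals. It starts from $K$ copies of $x_0$ and repeats three steps.

**Expansion and proposal:** Draw $N$ independent proposals. Each uses a fresh seed and a parent chosen uniformly among the $K$ previous survivors.

**Adaptation:** Choose $N_r\in\{K,\dots,N\}$ as a function of the weights. We allow any such rule.

**Contraction:** Draw $K$ survivors independently from the first $N_r$ proposals, with probabilities proportional to the weights. Their empirical distribution is $\pi^{\rm IP}_{r,K}$. If all these weights vanish, the run *fails*, halts, and reports $0$ from then on.

The original rule takes the largest $n\le N$ for which the expected number of distinct survivors, $\sum_{i\le n}[1-(1-\bar w_i)^K]$, is at most $K[1-(1-1/K)^K]$. Here $\bar w_i$ are the first $n$ weights, normalized. By concavity $n=K$ qualifies, so this rule is covered.

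We measure particle memory in *slots*, each holding one particle. An algorithm may write $x_0$ into a slot, copy a slot, apply a call to a slot in place, and evaluate the test function $\phi$ on a slot. If calls cannot overwrite their input, one more slot is needed. Seeds, weights and pointers are kept in ordinary memory, in *records* of a constant number of words.

## 3. Replayed Implicit Particle SMC

### 3.1. Implicit genealogies

For each survivor we record the seed that produced it and a pointer to its parent. We delete a record once it has no descendant among the current survivors. No particle is kept from one generation to the next.

At generation $r$ we first draw the parents and seeds of the $N$ proposals, which requires no call. The records now form a tree with root $x_0$ and $N$ leaves at depth $r$. We say that a node at depth $r-t$ has *lag* $t$.

It remains to find the weight and the value of $\phi$ at each leaf. Adaptation, contraction and the estimate depend only on these numbers.

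### 3.2. Checkpointed traversal

Set $t_0=0$ and $t_k=\lceil r^{k/S}\rceil$ for $1\le k\le S$. We run $\mathrm{Visit}(S,\text{root})$, defined as follows.

> **Visit$(k,v)$**, where $v$ has lag $t_k$ and is either the root or held in slot $k+1$.
> For each descendant $v'$ of $v$ at lag $t_{k-1}$:
> 1. Copy $v$ into slot $k$ and replay the recorded seeds from $v$ to $v'$.
> 2. If $k=1$, record the weight and $\phi(v')$. Otherwise run Visit$(k-1,v')$.

This uses $S$ slots. If $A_t$ is the number of nodes at lag $t$, the number of calls is

$$\sum_{k=1}^S(t_k-t_{k-1})\,A_{t_{k-1}},\qquad A_0=N.\tag{1}$$

### 3.3. Number of distinct ancestors

Let $D_{r,t}$ be the number of survivors of generation $r-t$ that have a descendant among the survivors of generation $r$. Set $D_{r,t}=0$ if the run has failed. With equal weights, $D_{r,t}$ is of order $K/t$ for $t\le K$. The next result shows that, over a wide range of lags, no weights and no adaptation rule can make its expectation much larger.

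**Proposition 1** *For every model, every adaptation rule and all $1\le t\le r$,*

$$\mathbb E D_{r,t}\le 12\left(\frac Kt+t\log N\right).$$

The proof, in Section A of the Supplement, writes the particle system as a mixture of branching processes in which the families are independent.

### 3.4. Consistency and running time

**Theorem 2** *Fix $S\ge1$, any model and any adaptation rule.*

*(a) The algorithm above uses at most $S$ slots. Given the same random inputs, it returns exactly $\pi^{\rm IP}_{r,K}(\phi)$ at every generation.*

*(b) The expected number of calls in generation $r$ is at most*

$$(2N+48SK)\,r^{1/S}+24S\,r^2\log N.\tag{2}$$

*This is at most $74\,S\,r^{1/S}N$ when $r^2\log N\le N$. The expected number of records is $O(N+K\log r+r^2\log N)$, with a universal constant.*

*(c) Let $K\to\infty$ with $S$ and $r$ fixed, and with any $N\ge K$. The output converges to $\pi_r(\phi)$ in probability for every $\pi_r$-integrable $\phi$, and in $L^2$ for every bounded $\phi$.*

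Parts (a) and (c) strengthen the original consistency theorem in two ways: the number of stored particles stays fixed, and the weights need not be bounded. For standard SMC, convergence under integrability conditions is known (Douc & Moulines, 2008). Part (b) shows that, with $S$ of order $\log r$, the overhead is only of order $\log r$. The proof is in Section B of the Supplement.

### 3.5. Long horizons

The bound (2) grows with $r$. This growth disappears if the model forgets its initial condition. Suppose that all generations share one state space, containing $x_0$, and that for some $B\ge1$ and all $r,x,y$,

$$Q_r(x,\cdot)\le B\,Q_r(y,\cdot),\qquad 0<w\le B\,Q_r1(x)\ \text{ for every call from }x.\tag{3}$$

Let $T=\lceil B^2\log K\rceil$. At each generation $0,T,2T,\dots$, start a new copy of the algorithm from $x_0$ and run it for $2T$ generations. Always report the estimate of the oldest active copy. At most two copies are active at once, and they use the same slots in turn.

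**Corollary 3** *Under (3), for $|\phi|\le1$ and at every generation $r$, the restarted algorithm uses at most $S$ slots, has mean square error at most $C/K$, and makes at most $C\,SN(\log K)^{1/S}$ calls in expectation. The constant $C$ depends only on $B$.*

The proof is in Section C of the Supplement.

## 4. Optimality

One might hope to avoid the factor $r^{1/S}$ by using a different estimator. We now rule this out.

An *online black-box algorithm with $S$ slots* accesses particles only through the operations of Section 2. It gains access to $F_r$ and to the test function of generation $r$ only when that generation begins. It may choose seeds adaptively, use unlimited ordinary memory and arithmetic, and do any amount of work in earlier generations.

**Theorem 4** *Let $S\ge1$, $r\ge2^S$ and $K\ge3$. There are a model with all weights equal to $1$ and a random $\{0,1\}$-valued test function for generation $r$ with the following properties, where expectations include the test function.*

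*(a) IPSMC with $N=K$ has mean square error at most $4S/K$.*

*(b) For $\lambda\ge4$, every online black-box algorithm with $S$ slots and mean square error at most $\lambda S/K$ makes, in expectation, at least*

$$\frac{K\,r^{1/S}}{300\,\lambda S^3}-r$$

*calls during generation $r$.*

With unrestricted memory, the error in (a) costs $O(K)$ calls per generation. With $S$ slots and $K$ large, Theorems 2 and 4 show that it costs $K\,r^{1/S}$ calls, up to factors that depend only on $S$. The proof is in Section D of the Supplement.

## 5. Discussion and extensions

We have shown that the consistency of IPSMC does not require a growing number of stored particles, and we have found the exponent of the resulting cost in time. We now discuss some variants and limitations.

First, when $N\gg K$ and $S\ge2$, it is better to take $t_k=\lceil r^{(k-1)/(S-1)}\rceil$ for $k\ge1$. The computation in Section B then bounds the number of calls by $N+48SK\,r^{1/(S-1)}+24Sr^2\log N$. Replay becomes an additive cost.

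Second, if $N_r$ is a stopping time, not all $N$ proposals need to be drawn. One can start with $K$ proposals and double their number until the rule stops, with one traversal per round. The term $2Nr^{1/S}$ in (2) becomes $4\,\mathbb E[N_r]\,r^{1/S}$, and the other terms are multiplied by at most $2+\log_2(N/K)$.

Third, Proposition 1 and Theorem 2(a,b) also hold for the ordinary multinomial bootstrap filter, with $N=K$ (see the end of Section A). Its error bounds, including the time-uniform bounds of Del Moral et al. (2026) under their assumptions, therefore hold with $S$ stored particles at the cost (2).

Finally, the records grow with $N$. This is also true of the simple version of IPSMC, but not of its streaming version, so our method is meant for particles much larger than a seed. We also do not determine the best cost for general models when $r^2\log N>N$, or the best dependence on $S$ in front of $r^{1/S}$.

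## Supplement

### A. Proof of Proposition 1

Write $D=D_{r,t}$. Since $D\le K$, we may assume $t\le K$. Condition on the run up to generation $r-t$, and call the $K$ survivors of that generation *roots*.

**Step 1: fixed sizes.** Arrange the individuals in layers $0,1,\dots,2t$. Layer $0$ holds the roots, odd layers hold the first $N_j$ proposals of each generation $j$, and the other even layers hold survivors.

Each member of layer $\ell$ picks a parent in layer $\ell-1$ with probability proportional to a rate $g_\ell(z)$, where $z$ is the parent's type. It then draws its own type from a kernel $P_\ell(z,\cdot)$. For odd $\ell$, the rate is $1$ and the kernel is a call, whose weight is part of the new type. For even $\ell$, the rate is the parent's weight and the kernel copies the particle.

For $n\in\{1,2,\dots\}^{2t}$, let $\mathbb E_n$ refer to the system with fixed layer sizes $n$, again with $D=0$ on failure. Let $\mathcal N$ be the set of $n$ whose even entries equal $K$ and whose odd entries are at most $N$.

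Build all the systems with $n\in\mathcal N$ from the same random inputs as IPSMC. On the event that the adaptive sizes equal $n$, IPSMC coincides with system $n$. Hence

$$\mathbb E[D2^{D-1}]\le\sum_{n\in\mathcal N}\mathbb E_n[D2^{D-1}].\tag{4}$$

**Step 2: independent families.** We use the multinomial-Poisson transformation (Baker, 1994). For $\tau\in(0,\infty)^{2t}$, let $\mathbb E_\tau$ refer to the branching process with the same roots in which an individual of type $z$ in layer $\ell-1$ has a Poisson$(\tau_\ell g_\ell(z))$ number of children. Their types are drawn independently from $P_\ell(z,\cdot)$. The $K$ families are now independent.

Equivalently, if $\Gamma_\ell$ is the total rate of layer $\ell-1$, then layer $\ell$ has a Poisson$(\tau_\ell\Gamma_\ell)$ size, and given its size it is drawn as in Step 1. On the event that the sizes equal $n$, this law therefore has density

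$$\prod_\ell e^{-\tau_\ell\Gamma_\ell}\frac{(\tau_\ell\Gamma_\ell)^{n_\ell}}{n_\ell!}$$

with respect to system $n$ restricted to non-failure. For $\Gamma_\ell>0$, the $\ell$th factor integrates against $d\tau_\ell/\tau_\ell$ to $1/n_\ell$. Also, $D\ge1$ forces every layer to be nonempty. By Tonelli's theorem, every functional $\Psi\ge0$ that vanishes on $\{D=0\}$ satisfies

$$\int\mathbb E_\tau[\Psi]\prod_\ell\frac{d\tau_\ell}{\tau_\ell}=\sum_{n}\frac{\mathbb E_n[\Psi]}{\prod_\ell n_\ell}.\tag{5}$$

**Step 3: survival requires many descendants.** Consider any branching tree on these layers in which the children of each individual form a Poisson process of finite intensity. For an individual of type $z$ in layer $\ell$, let $q_\ell(z)$ be the probability that its subtree reaches layer $2t$. Let $m_\ell(z)$ be the expected number of members of its subtree in even layers, itself included. We claim that

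$$q_0\le 2m_0/t^2.\tag{6}$$

The proof is a linear-fractional comparison, in the style of Agresti (1975). At the last layer $q=m=1$. Suppose that $q_{\ell+1}\le a\,m_{\ell+1}$ for all types. Let $y$ be the integral of $m_{\ell+1}$ against the intensity of the children of $z$, so that $q_\ell(z)\le1-e^{-ay}$. The cases $y=0$ and $y=\infty$ are trivial in what follows.

If $\ell$ is odd, then $m_\ell(z)=y$, so $q_\ell\le a\,m_\ell$. If $\ell$ is even, then $m_\ell(z)=y+1$. The bound $1-e^{-v}\le(1/v+1/2)^{-1}$ and the Cauchy–Schwarz inequality give

$$\frac{m_\ell(z)}{q_\ell(z)}\ge(y+1)\left(\frac1{ay}+\frac12\right)\ge\left(\frac1{\sqrt a}+\frac1{\sqrt2}\right)^2.$$

So $a^{-1/2}$ gains $1/\sqrt2$ at each of the $t$ even layers $2t-2,\dots,0$. This proves (6).

**Step 4: an exponential inequality.** Charge each individual in layer $\ell$ a cost $c_\ell$, equal to $4/t^2$ for even $\ell$ and $1/N$ for odd $\ell$. Let $\Lambda_i$ be the total cost of family $i$, and let $I_i$ indicate that it reaches layer $2t$. Put $\Lambda=\sum_i\Lambda_i$, and note that $D=\sum_iI_i$.

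Fix $\tau$ and $i$. Let $L=\mathbb E_\tau e^{-\Lambda_i}$, and let $\widetilde{\mathbb E}$ refer to the law of family $i$ with density $e^{-\Lambda_i}/L$.

Under this law the family is again a Poisson branching tree. To see this, view the subtrees below an individual as a Poisson process. Tilting a Poisson process by a product over its points multiplies its intensity by the corresponding factor. The intensity of children of type $z$ is thus multiplied by the expectation of $e^{-\text{cost}}$ for a subtree started at $z$, and each subtree is tilted in the same way.

We may therefore apply (6), which gives $\widetilde{\mathbb E}I_i\le\frac12\widetilde{\mathbb E}\Lambda_i$. It follows that

$$\mathbb E_\tau[2^{I_i}e^{-\Lambda_i}]=L(1+\widetilde{\mathbb E}I_i)\le L\,\widetilde{\mathbb E}e^{\Lambda_i/2}=\mathbb E_\tau e^{-\Lambda_i/2}.$$

By independence of the families,

$$\begin{aligned}\mathbb E_\tau[D2^{D-1}e^{-\Lambda}]&=\sum_i\mathbb E_\tau[I_ie^{-\Lambda_i}]\prod_{j\ne i}\mathbb E_\tau[2^{I_j}e^{-\Lambda_j}]\\&\le\sum_i\mathbb E_\tau[I_ie^{-\Lambda_i/2}]\prod_{j\ne i}\mathbb E_\tau[e^{-\Lambda_j/2}]=\mathbb E_\tau[De^{-\Lambda/2}].\end{aligned}$$

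**Step 5: integration.** Integrate this inequality over $\tau$ and apply (5) to both sides. Since $D\le K$, the right side is at most

$$K\prod_{\ell=1}^{2t}\sum_{j\ge1}e^{-c_\ell j/2}\le K\prod_{\ell=1}^{2t}\frac2{c_\ell}=K(t^2N)^t.$$

On the left side, keep only the terms with $n\in\mathcal N$. For these, $\prod_\ell n_\ell\le(KN)^t$ and $\Lambda\le4K(t+1)/t^2+t\le8K/t+t$. Using (4) and $t\le K\le N$, we obtain

$$\mathbb E[D2^{D-1}]\le N^{5t+1}e^{8K/t+t}.$$

Now $2^D\le1+D2^D$, so $\mathbb E2^D\le3N^{5t+1}e^{8K/t+t}$. Jensen's inequality and $N\ge3$ give

$$\mathbb ED\le\frac{8K/t+8t\log N}{\log2}\le12\left(\frac Kt+t\log N\right).\qquad\square$$

For the bootstrap filter, use one layer of size $K$ per generation, with the weight as the rate and a call as the kernel. Treat every layer as even. The steps above apply unchanged, and the factors due to odd layers disappear.

### B. Proof of Theorem 2

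**(a)** A call is deterministic given its seed, so replay recreates each particle exactly. Slot $k$ is written only by Visit$(k,\cdot)$, so the source in slot $k+1$ stays intact while it is needed.

**(b)** We have $A_1\le K$, and $A_t\le D_{r-1,t-1}$ for $2\le t\le r$. Proposition 1 gives

$$\mathbb EA_t\le24(K/t+t\log N),\qquad1\le t\le r.$$

The first term of (1) is at most $2Nr^{1/S}$. For $k\ge2$ we have $t_k/t_{k-1}\le2r^{1/S}$ and $t_kt_{k-1}\le r^2$. So the $k$th term has expectation at most $48Kr^{1/S}+24r^2\log N$, which proves (2). Summing $\mathbb EA_t$ over $t$ bounds the number of records.

**(c)** We use two standard maximal inequalities for the averages $\bar Y_n$ of i.i.d. variables $Y_i$:

$$\mathbb P\Big(\sup_{n\ge K}|\bar Y_n-\mathbb EY_1|>u\Big)\le2e^{-Ku^2/(2c^2)}\quad\text{if }|Y_i|\le c,\tag{7}$$

$$\mathbb P\Big(\sup_{n\ge1}\bar Y_n>u\Big)\le\mathbb EY_1/u\quad\text{if }Y_i\ge0.\tag{8}$$

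The first follows from Hoeffding's lemma and Ville's inequality. The second is Doob's inequality for the reverse martingale $\bar Y_n$.

By induction on $r$, the survivors of generation $r$ almost surely avoid any given $\pi_r$-null set. Functions that are finite only $\pi_r$-almost everywhere therefore cause no difficulty.

Assume that, at generation $r-1$, the probability of failure tends to $0$ and the estimates of all integrable functions converge in probability. This is trivial for generation $0$. Let $f$ be $\pi_r$-integrable. Given the past, the values $Y=wf(x')$ of the proposals are i.i.d. with mean $\pi^{\rm IP}_{r-1,K}(Q_rf)$. This mean converges in probability to $\pi_{r-1}(Q_rf)$.

Split $Y$ according to whether $|Y|\le c$. By (7), the averages of the bounded part approach their conditional mean uniformly over $n\ge K$. The absolute value of the other part has conditional mean $\pi^{\rm IP}_{r-1,K}(e_c)$, where

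$$e_c(x)=\mathbb E\big[|Y|\,1\{|Y|>c\}\mid\text{parent }x\big].$$

This mean converges in probability to $\pi_{r-1}(e_c)$, which tends to $0$ as $c\to\infty$. By (8) and $N_r\ge K$, we conclude that $\bar Y_{N_r}\to\pi_{r-1}(Q_rf)$ in probability.

Taking $f=1$ shows that the probability of failure tends to $0$. Taking ratios shows that the weighted distribution $\hat\pi_r$ of the first $N_r$ proposals satisfies $\hat\pi_r(f)\to\pi_r(f)$ in probability, for every integrable $f$.

The survivors are $K$ conditionally independent draws from $\hat\pi_r$. The same splitting applies to them, because $\hat\pi_r(|f|1\{|f|>c\})\to\pi_r(|f|1\{|f|>c\})$. This completes the induction. For bounded $\phi$ the estimates are bounded, so they converge in $L^2$. $\square$

### C. Proof of Corollary 3

For the cost, apply (2) to two copies of age at most $2T$, and use $T^2\log N\le CN$.

For the error we follow the standard stability argument (Del Moral, 2004). Let $\Phi_{j,r}(\mu)$ be the normalization of $\mu Q_{j+1}\cdots Q_r$, and let $h_j=Q_{j+1}\cdots Q_r1$. By (3), $\sup h_j\le B\inf h_j$.

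The kernel $P_{j,r}(x,\cdot)=\Phi_{j,r}(\delta_x)$ is the product of the Markov kernels $Q_k(x,dy)h_k(y)/h_{k-1}(x)$ for $j<k\le r$. In each of these, any row dominates $B^{-2}$ times any other row. So $P_{j,r}\phi$ has oscillation at most $2\rho^{r-j}$, where $\rho=1-B^{-2}$.

Normalize $h_j$ so that $1\le h_j\le B$. For probability measures $\mu$ and $\mu'$,

$$\Phi_{j,r}(\mu)\phi-\Phi_{j,r}(\mu')\phi=\frac{(\mu-\mu')(f)}{\mu(h_j)},\qquad f=h_j\big(P_{j,r}\phi-\Phi_{j,r}(\mu')\phi\big),\tag{9}$$

and $|f|\le2B\rho^{r-j}$.

Consider the reporting copy, started at generation $s$. Take $\mu=\pi^{\rm IP}_{j,K}$ and $\mu'=\Phi_{j-1,j}(\pi^{\rm IP}_{j-1,K})$. Then $f$ is determined by the past.

By (3), the weights divided by their conditional mean lie in $(0,B^2]$. Let $|g|\le1$, and apply (7) to these normalized weights and to their products with $g$. Outside an event of probability $4e^{-Ku^2/(2B^4)}$, we get $|\hat\pi_j(g)-\mu'(g)|\le4u$. Contraction adds a variance of at most $1/K$.

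Hence (9) has $L^2$ norm at most $C\rho^{r-j}/\sqrt K$. These terms telescope over $s<j\le r$, so the estimate is within $C/\sqrt K$ of $P_{s,r}\phi(x_0)$ in $L^2$.

If $s=0$, then $P_{s,r}\phi(x_0)=\pi_r(\phi)$. Otherwise $r-s>T$, and the two differ by at most $2\rho^T\le2/K$. $\square$

### D. Proof of Theorem 4

**The model.** A particle of generation $j$ is a word of length $j$ over $K$ letters. A call appends a uniform letter and returns weight $1$, so $\pi_r$ is uniform.

Let $b=\lfloor r^{1/S}\rfloor\ge2$. In this section set $t_0=0$ and $t_k=b^k$ for $1\le k\le S$. For a word $x$ of length $r$, let $x^{(k)}$ be its prefix at lag $t_k$, that is, of length $r-t_k$.

Take independent standard Gaussian variables $\Theta$ and $\xi(v)$, one for each word $v$. Define

$$Y(x)=\Theta+\sum_{k=0}^{S-1}b^{-k/2}\,\xi(x^{(k)}),\qquad\phi(x)=1\{Y(x)>0\}.$$

The noise in $Y(x)$ has variance $\sigma^2=\sum_{k<S}b^{-k}\in[1,2]$. Put $G(\theta)=\mathbb P(\theta+\sigma Z>0)$, with $Z$ standard Gaussian.

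Given $\Theta$, each $\phi(x)$ has mean $G(\Theta)$. Words with different first letters give conditionally independent values, because $t_{S-1}<r$. Hence

$$\mathbb E\big(\pi_r(\phi)-G(\Theta)\big)^2\le1/K.\tag{10}$$

**(a)** Given $\Theta$, the correlation of $Y(x)$ and $Y(x')$ is at most $\sum_kb^{-k}1\{x^{(k)}=x'^{(k)}\}$. By Mehler's expansion, the covariance of $\phi(x)$ and $\phi(x')$ is at most a quarter of this correlation. The particles are independent of the Gaussian variables.

Choose two survivors uniformly with replacement. They can share their prefix at lag $t$ in three ways: they are the same survivor, their lineages merge in one of $2t+1$ uniform selection steps, or two independent letters agree. The total probability is at most $(2t+3)/K$. Therefore

$$\mathbb E\big(\pi^{\rm IP}_{r,K}(\phi)-G(\Theta)\big)^2\le\frac14\sum_{k<S}b^{-k}\,\frac{2t_k+3}K\le\frac SK.$$

With (10), this proves (a).

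**(b)** We let each evaluation of $\phi$ reveal $Y$, which can only help the algorithm. Let $W$ be the number of calls in generation $r$. We may assume $\mathbb EW<\infty$.

*Counting ancestors.* For $1\le k\le S$, let *band $k$* be the set of lags strictly between $t_{k-1}$ and $t_k$. When $\phi(x)$ is evaluated, one slot holds $x$, at lag $0$. The other $S-1$ slots cannot occupy all $S$ bands. Choose an empty band $k$, assign the evaluation to class $k$, and *mark* the word $x^{(k-1)}$.

Fix $k$. At the $i$th evaluation of class $k$, consider the slots whose lag is at most $t_{k-1}$. Let $U_i$ be the set of their prefixes at lag $t_{k-1}$. This set contains the word just marked and has at most $S$ elements.

Suppose that $U_{i+1}\not\subseteq U_i$. Band $k$ was empty at the $i$th evaluation. So some slot has since been derived from $x_0$ or from a particle of lag at least $t_k$. That takes at least $t_k-t_{k-1}\ge b^k/2$ calls between the two evaluations. It follows that at most

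$$S\,(1+2W/b^k)\tag{11}$$

words are marked at lag $t_{k-1}$.

*Information.* The algorithm's choices depend only on what it has seen and on independent randomness. So the posterior of $\Theta$ is the same as if the evaluated words had been fixed in advance. It is Gaussian, with variance $v$ given by

$$1/v=1+\mathbf 1^{\!\top}(HH^{\top})^{-1}\mathbf 1,$$

where $H\xi$ is the noise vector at the distinct evaluated words. The quadratic form equals $\min\{\|a\|^2:Ha=\mathbf 1\}$.

We bound this minimum by a cut, as in Nash-Williams (1959). Put $a=b^{(k-1)/2}$ on each marked word at lag $t_{k-1}$ that has no shorter marked prefix, and $a=0$ elsewhere. Every evaluated word has exactly one such prefix, so $Ha=\mathbf 1$. By (11) and $b^S\le r$,

$$\frac1v\le1+\sum_{k=1}^Sb^{k-1}S\left(1+\frac{2W}{b^k}\right)\le\frac{3S^2(W+r)}b.\tag{12}$$

*Error.* We use a form of the van Trees argument (Gill & Levit, 1995). Gaussian integration by parts gives

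$$\operatorname{Cov}(G(\Theta),\Theta\mid\text{data})=v\,\mathbb E[G'(\Theta)\mid\text{data}].$$

Hence $\operatorname{Var}(G(\Theta)\mid\text{data})\ge v\,\mathbb E[G'(\Theta)\mid\text{data}]^2$. Also,

$$\mathbb EG'(\Theta)=\big(2\pi(1+\sigma^2)\big)^{-1/2}\ge(6\pi)^{-1/2}.$$

By Cauchy–Schwarz and (12), any output $\hat\phi$ satisfies

$$\mathbb E\big(\hat\phi-G(\Theta)\big)^2\ge\frac{(\mathbb EG'(\Theta))^2}{\mathbb E[1/v]}\ge\frac b{18\pi S^2(\mathbb EW+r)}.$$

If $\hat\phi$ has mean square error at most $\lambda S/K$ as an estimate of $\pi_r(\phi)$, then (10) bounds the left side by $(2\lambda S+2)/K\le2.5\,\lambda S/K$. Since $b\ge r^{1/S}/2$,

$$\mathbb EW+r\ge\frac{K\,r^{1/S}}{90\pi\lambda S^3}\ge\frac{K\,r^{1/S}}{300\,\lambda S^3}.\qquad\square$$
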